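# A pseudo-polynomial approximation scheme in the uncertainty budget for robust shortest paths with time windows

Claude

*Autonomous unpublished manuscript*

**Abstract**

The shortest path problem with time windows becomes strongly $\mathcal{NP}$-hard when up to $\Gamma$ travel times may be delayed. The known label-setting algorithm has a factor $B^{\Gamma+1}$ in its running time, where $B$ is the largest window width (Pessoa et al., 2015). We prove that this difficulty disappears once any fixed fraction $\varepsilon$ of the budget is given up. For integer times, nonnegative costs and one window per node, we compute a path that costs no more than the robust optimum for budget $\Gamma$ and meets every window under any $\lceil(1-\varepsilon)\Gamma\rceil$ delays. Costs, windows and travel times are not relaxed. On a graph $(N,A)$, the algorithm performs $2^{O(\varepsilon^{-4})}B^{O(1/\varepsilon)}(|N|^4+|A|)$ arithmetic operations, whatever the value of $\Gamma$. It extends to variable budgeted uncertainty. The restriction to one window is essential: with two windows per node, no pseudo-polynomial algorithm can guarantee even a budget $\Gamma^{c}$, for any fixed $c\in(0,1)$, unless $\mathcal P=\mathcal{NP}$.

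**Keywords:** Time windows, Robust optimization, Budgeted uncertainty, Approximation scheme, Dynamic programming.

## 1 Introduction

Consider a directed graph $G=(N,A)$ with $n$ nodes, an origin $o$ and a destination $d\ne o$. Each arc $a$ has a cost $\kappa_a\ge0$, a nominal travel time $\overline r_a\in\mathbb Z_+$ and a deviation $\hat r_a\in\mathbb Z_+$. Each node $v$ has a window $[\underline b_v,\overline b_v]$ with integer ends, and $B=\max_v(\overline b_v-\underline b_v+1)$.

Let $p$ be a walk with nodes $v_0,\dots,v_{|p|}$ and arcs $a_1,\dots,a_{|p|}$. A scenario delays some of the positions $1,\dots,|p|$. The travel time $r_j$ equals $\overline r_{a_j}+\hat r_{a_j}$ if position $j$ is delayed, and $\overline r_{a_j}$ otherwise. Since waiting is allowed, the nodes are served at times

$$t_0=\underline b_{v_0},\qquad t_j=\max(\underline b_{v_j},\,t_{j-1}+r_j). \tag{1}$$

For an integer $g\ge0$, we call $p$ *$g$-feasible* if $t_j\le\overline b_{v_j}$ for all $j$ in every scenario with at most $g$ delays. Deleting a closed subwalk preserves $g$-feasibility and does not increase the cost. Given an integer $\Gamma\ge0$, problem $\mathcal U^\Gamma$-$TWSP$ asks for a cheapest $\Gamma$-feasible path from $o$ to $d$. This uncertainty model is due to Bertsimas and Sim [4, 5], and it underlies the exact methods for robust vehicle routing in [2, 10].

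A fixed number of linear constraints under budgeted uncertainty can be handled by guessing one dual threshold for each [3, 4, 8]. Time windows behave differently. Pessoa, Di Puglia Pugliese, Guerriero and Poss [12] proved that deciding whether a $\Gamma$-feasible path exists is strongly $\mathcal{NP}$-complete, although the deterministic problem is pseudo-polynomial. Their algorithm stores $\Gamma+1$ arrival times in each label and runs in time $O(\Gamma|A|B^{\Gamma+1})$. As they point out, budgets derived from probabilistic guarantees grow like the square root of the number of uncertain arcs. For such budgets the bound is not pseudo-polynomial.

Later algorithms for related problems have similar exponents. For robust scheduling with due dates, Goldberg and Shabtay [9] give an $O(n^{\Gamma+3})$ algorithm and prove W[1]-hardness in $\Gamma$. They also obtain a pseudo-polynomial algorithm for a fixed number of due dates, using one threshold per due date. Füchsle et al. [7] prove hardness results for delay-robust routes in temporal graphs, and solve their problem in polynomial time for a fixed number of delays. Approximation schemes for unbounded $\Gamma$ exist for makespan minimization [6], where the approximated quantity is a completion time. We know of no earlier pseudo-polynomial algorithm for $\mathcal U^\Gamma$-$TWSP$ that keeps the windows and travel times intact and retains almost all of the budget.

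The budget is a natural quantity to approximate. Windows are commitments and travel times are data, whereas $\Gamma$ is chosen by the modeller. In the bound $\exp(-\Gamma^2/(2k))$ of [5] for a linear constraint with $k$ uncertain terms, replacing $\Gamma$ by $(1-\varepsilon)\Gamma$ only multiplies the exponent by $(1-\varepsilon)^2$.

**Remark 1.** *A $\lceil(1-\varepsilon)\Gamma\rceil$-feasible path is also $\Gamma$-feasible for the deviations $(1-\varepsilon)\hat r$. Indeed, on every subpath the $\lceil(1-\varepsilon)\Gamma\rceil$ largest deviations sum to at least $1-\varepsilon$ times the $\Gamma$ largest. The converse fails, since a path that tolerates the reduced deviations may be broken by a single actual delay.*

**Contributions and structure of the paper** We prove two results.

1. For every $\varepsilon\in(0,1)$, a $\lceil(1-\varepsilon)\Gamma\rceil$-feasible path of cost at most the optimum of a feasible instance of $\mathcal U^\Gamma$-$TWSP$ can be found with $2^{O(\varepsilon^{-4})}B^{O(1/\varepsilon)}(n^4+|A|)$ operations (Theorem 1).
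2. If nodes may have two windows and $\mathcal P\ne\mathcal{NP}$, no pseudo-polynomial algorithm retains a constant fraction of the budget, or even a fixed positive power of it (Theorem 2).

Section 2 groups the deviations into logarithmically many layers. Section 3 shows that $O(1/\varepsilon)$ deterministic resources certify all the windows of a path, provided that their dual thresholds are approximately correct. Checking the thresholds requires counting deviations in every layer, and exact counters would give a superpolynomial number of labels. Section 4 therefore counts approximately, over whole subpaths. Section 5 assembles the algorithm and gives some consequences. Section 6 treats two windows, and Section 7 concludes. The operation count is in Appendix A.

## 2 Budgeted uncertainty and thresholds

Set $q=\lceil 9/\varepsilon\rceil\ge10$ and $\Delta=\Gamma/q$. If $\Gamma<4q$, each node has at most $B^{4q}$ possible vectors of arrival times in the labels of [12]. A shortest path computation over these vectors then solves the problem exactly within the announced bound. Until the end of Section 5.1 we therefore assume $\Delta\ge4$.

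We write $(i,j]$ for the set of positions $\{i+1,\dots,j\}$ of a walk. A position inherits the data of its arc, and $y(S)$ stands for $\sum_{e\in S}y_e$, with the same convention for other arc data.

### 2.1 Reduced travel times

We measure time at each node from the opening of its window. Put $w_v=\overline b_v-\underline b_v$, and write $w_j$ for $w_{v_j}$. For $a=(v,v')$, define $y_a$ and $x_a$ by

$$y_a=\max(-B,\ \overline r_a+\underline b_v-\underline b_{v'}),\qquad y_a+x_a=\max(-B,\ \overline r_a+\hat r_a+\underline b_v-\underline b_{v'}).$$

Up to and including the first missed window, $z_j=t_j-\underline b_{v_j}$ satisfies $z_j=\max(0,z_{j-1}+y_j)$, with $y_j+x_j$ in place of $y_j$ if $j$ is delayed. The truncation at $-B$ has no effect because $z_{j-1}<B$. An arc with $y_a+x_a\ge B$ lies on no $\Gamma$-feasible walk, and we delete it. Hence $0\le x_a<2B$.

Let $\mathrm{top}_g(S)$ be the largest sum of at most $g$ of the numbers $x_e$, $e\in S$. Unrolling the recursion shows that a walk is $g$-feasible if and only if

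$$y(i,j]+\mathrm{top}_g(i,j]\le w_j,\qquad 0\le i\le j\le|p|. \tag{2}$$

We use the duality formula of [4],

$$\mathrm{top}_g(S)=\min_{\theta\ge0}\Big\{g\theta+\sum_{e\in S}(x_e-\theta)^+\Big\}, \tag{3}$$

whose minimum is attained at $0$ or at one of the $x_e$.

### 2.2 Layers

Let $\theta_0=0$ and $\theta_\ell=\max(\theta_{\ell-1}+1,\lfloor(1+1/q)\theta_{\ell-1}\rfloor)$, and stop at the first index $L$ with $\theta_L\ge2B$. Then $L=O(q\log 2B)$. For every integer $\theta\in[0,2B]$, some $\theta_\ell$ lies in $[\theta,(1+1/q)\theta]$.

Layer $\ell\in\{1,\dots,L\}$ has height $\omega_\ell=\theta_\ell-\theta_{\ell-1}$. The *load* of position $e$ in this layer is

$$u_\ell(e)=\min\big(1,(x_e-\theta_{\ell-1})^+/\omega_\ell\big).$$

Loads are nonincreasing in $\ell$, and

$$\sum_{\ell>\tau}\omega_\ell u_\ell(e)=(x_e-\theta_\tau)^+,\qquad \tau=0,\dots,L. \tag{4}$$

For real $g\ge0$ and disjoint sets of positions $S,T$, define

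$$F_g(S)=y(S)+\sum_\ell\omega_\ell\min(g,u_\ell(S)),$$

$$F_g(S\mid T)=F_g(S\cup T)-F_g(T)=y(S)+\sum_\ell\omega_\ell\min\big(u_\ell(S),(g-u_\ell(T))^+\big). \tag{5}$$

**Lemma 1.** *For disjoint $S$ and $T$, the following hold.*

1. *$F_g(S\mid T)$ is nondecreasing in $g$ and nonincreasing in $T$. In particular, $F_g(S\mid T)\le F_g(S)$.*
2. *$F_h(S\cup T)=\max_{0\le g\le h}\{F_g(S)+F_{h-g}(T)\}$.*
3. *$y(S)+\mathrm{top}_g(S)\le F_g(S)$ for integer $g$, and $F_{\Gamma-\Delta}(S)\le y(S)+\mathrm{top}_\Gamma(S)$.*

*Proof.* Part 1 follows from (5).

In part 2, the inequality $\ge$ holds layer by layer. For equality, put $U_\ell=(u_\ell(S),u_\ell(T))$, $U_0=U_1+(h,h)$ and $U_{L+1}=(0,0)$. The polygonal line through $U_0,\dots,U_{L+1}$ is nonincreasing in both coordinates and contains a point $(g,h-g)$. Each $U_\ell$ is either at least this point in both coordinates or at most this point in both. In either case,

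$$\min(h,u_\ell(S\cup T))=\min(g,u_\ell(S))+\min(h-g,u_\ell(T)).$$

For part 3, monotonicity of the loads and (4) show that $F_g(S)-y(S)$ equals the minimum in (3) restricted to $\theta\in\{\theta_0,\dots,\theta_L\}$. This gives the first inequality. For the second, take an integer minimizer $\theta<2B$ of (3) for $g=\Gamma$, and choose $\theta_\tau\in[\theta,(1+1/q)\theta]$. Then $(\Gamma-\Delta)\theta_\tau\le\Gamma\theta$ and $(x_e-\theta_\tau)^+\le(x_e-\theta)^+$. $\square$

Call a walk *$g$-safe* if $F_g(i,j]\le w_j$ for all $i\le j$. By (2) and Lemma 1, a $\Gamma$-feasible walk is $(\Gamma-\Delta)$-safe, and a $g$-safe walk is $\lfloor g\rfloor$-feasible.

A threshold $\tau\in\{0,\dots,L\}$ is *$(g,g')$-valid* for a set $T$ if

$$u_\ell(T)\ge g\ \text{ for }\ell\le\tau,\qquad u_\ell(T)\le g'-1\ \text{ for }\ell>\tau .$$

In that case, (4) and (5) give, for every $e\notin T$,

$$F_g(\{e\}\mid T)\le y_e+(x_e-\theta_\tau)^+\le F_{g'}(\{e\}\mid T). \tag{6}$$

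The *exact threshold* of $T$ for budget $g$ is the number of layers with $u_\ell(T)\ge g$. It is $(g,g+1)$-valid, and it does not decrease when $T$ grows.

## 3 Certificates of robust feasibility

### 3.1 Cutting a walk into segments

System (2) has one inequality for each subwalk, and these may all need different thresholds. We show that, once the walk is suitably cut, only the subwalks around a single cut matter. The argument uses the exchange property behind the monotonicity of row maxima in Monge-type matrices [1], which here is part 1 of Lemma 1.

A *cutting* is a sequence $0=c_0\le c_1\le\dots\le c_m=|p|$. Its *segments* are $S_k=(c_{k-1},c_k]$, and we set $c_{-1}=0$ and $c_{m+1}=|p|$. Consider the conditions

$$
\begin{aligned}
&(\mathrm I_g)&& F_g\big((c_{k-1},i]\mid(i,c_k]\big)\ge0, && 1\le k\le m,\quad c_{k-1}\le i<c_k,\\
&(\mathrm{II}_g)&& F_g\big((i,c_k]\mid S_{k+1}\big)\le0, && 1\le k<m,\quad c_{k-1}\le i<c_k,\\
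&(\mathrm{III}_g)&& F_g(i,j]\le w_j, && 0\le k<m,\quad c_{k-1}\le i\le c_k\le j\le c_{k+1}.
\end{aligned}
$$

**Lemma 2.** *For every $g\ge0$, every walk has a cutting that satisfies $(\mathrm I_g)$ and $(\mathrm{II}_g)$. Moreover, if $g\le h$ and some cutting satisfies $(\mathrm I_h)$, $(\mathrm{II}_g)$ and $(\mathrm{III}_h)$, then the walk is $g$-safe.*

*Proof.* Choose the cuts backwards from $|p|$. Given a cut $c>0$, let the preceding cut be an index $i<c$ that maximizes $F_g(i,c]$. The left side of $(\mathrm I_g)$ is then $F_g(c_{k-1},c_k]-F_g(i,c_k]\ge0$. The left side of $(\mathrm{II}_g)$ is $F_g(i,c_{k+1}]-F_g(c_k,c_{k+1}]\le0$.

For the second statement, fix $j$. We prove $F_g(i,j]\le w_j$ by downward induction on $i$, the case $i=j$ being trivial. Let $i<j$ and $c_{k-1}\le i<c_k$.

If $j\le c_k$, then

$$F_h(c_{k-1},j]-F_h(i,j]=F_h\big((c_{k-1},i]\mid(i,j]\big)\ge F_h\big((c_{k-1},i]\mid(i,c_k]\big)\ge0 .$$

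Hence $F_g(i,j]\le F_h(c_{k-1},j]\le w_j$, by $(\mathrm{III}_h)$ at cut $c_{k-1}$.

If $c_k<j\le c_{k+1}$, then $(\mathrm{III}_h)$ applies directly.

If $j>c_{k+1}$, then

$$F_g(i,j]-F_g(c_k,j]=F_g\big((i,c_k]\mid(c_k,j]\big)\le F_g\big((i,c_k]\mid S_{k+1}\big)\le0,$$

and the induction hypothesis applies to $c_k>i$. $\square$

Condition I becomes weaker when its budget increases, and condition II when its budget decreases. Lemma 2 tolerates both changes, with a loss that does not depend on the number of segments. This is why errors will not accumulate along the path.

### 3.2 Deterministic resources

Let $Q=\{\Delta,2\Delta,\dots,(q-3)\Delta\}$. We use a set $R$ of $2q-4$ resources. Each $\rho\in R$ has a budget $g_\rho$. Given a cutting, it also assigns a set $T_\rho(e)$, called the *context*, to each position $e\in S_k$.

| Resource $\rho$ | Budget $g_\rho$ | Context $T_\rho(e)$ | Condition checked |
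|---|---|---|---|
| $\alpha$ | $\Gamma-6\Delta$ | $(e,c_k]$ | I |
| $\beta$ | $\Gamma-7\Delta$ | $(e,c_{k+1}]$ | II |
| $\mathrm{out}_g$, $g\in Q$ | $g$ | $(e,c_k]$ | III |
| $\mathrm{in}_g$, $g\in Q$ | $g$ | $(c_{k-1},e-1]$ | III |

Given thresholds $\tau_\rho(e)$, position $e$ consumes

$$s_\rho(e)=y_e+(x_e-\theta_{\tau_\rho(e)})^+$$

units of resource $\rho$. The resource vector $z\in\mathbb Z^R$ starts at $0$ and changes in two ways.

- *Crossing position $e$* replaces $z_\alpha$ by $\max(-1,z_\alpha+s_\alpha(e))$, and every other $z_\rho$ by $\max(0,z_\rho+s_\rho(e))$.
- *Passing a cut $c_k$*, for $1\le k<m$, copies the value of $\mathrm{out}_g$ into $\mathrm{in}_{\Gamma-2\Delta-g}$ for each $g\in Q$. It then resets $\alpha$, $\beta$ and all $\mathrm{out}_g$ to $0$.

A cutting and a choice of thresholds form a *certificate* if they obey three rules:

- **(R1)** $z_\alpha\ge0$ just before each position is crossed;
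- **(R2)** $z_\beta=0$ just before each cut is passed;
- **(R3)** $z_\rho\le w_e$ for all $\rho$ just after each position $e$ is crossed.

The certificate is *exact* if each $\tau_\rho(e)$ is the exact threshold of $T_\rho(e)$ for budget $g_\rho$. It is *approximate* if each $\tau_\rho(e)$ is $(g_\rho-\Delta,g_\rho+\Delta)$-valid for $T_\rho(e)$.

**Lemma 3.** *Every $\Gamma$-feasible walk has an exact certificate. Every walk with an approximate certificate is $(\Gamma-8\Delta)$-safe.*

*Proof.* For a nonempty interval $I$ inside a segment, let $T_\rho(I)$ be the context of its first position if $\rho$ is an in-resource, and of its last position otherwise. If all thresholds of $\rho$ are $(g,g')$-valid for their contexts, then (6) telescopes to

$$F_g(I\mid T_\rho(I))\le s_\rho(I)\le F_{g'}(I\mid T_\rho(I))\le F_{g'}(I). \tag{7}$$

**Existence.** Let the walk be $\Gamma$-feasible, hence $(\Gamma-\Delta)$-safe. Take the cutting of Lemma 2 for budget $\Gamma-6\Delta$, with exact thresholds. Then (7) holds with $(g,g')=(g_\rho,g_\rho+1)$.

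By $(\mathrm I_{\Gamma-6\Delta})$, we have $s_\alpha(c_{k-1},i]\ge0$ for $c_{k-1}\le i<c_k$, which gives (R1). By $(\mathrm{II}_{\Gamma-6\Delta})$ and $g_\beta+1\le\Gamma-6\Delta$, we have $s_\beta(i,c_k]\le0$ for the same $i$ when $k<m$. This gives (R2).

For (R3), a positive value of $z_\rho$ after position $j$ has one of two forms. The first is $s_\rho(i,j]$ for an interval inside one segment, and this is at most $F_{g_\rho+1}(i,j]\le w_j$. The second is

$$s_{\mathrm{out}_g}(i,c_k]+s_{\mathrm{in}_{g'}}(c_k,j],\qquad g+g'=\Gamma-2\Delta, \tag{8}$$

with $c_{k-1}\le i\le c_k\le j\le c_{k+1}$. By (7) and part 2 of Lemma 1, this is at most $F_{\Gamma-2\Delta+2}(i,j]\le w_j$.

**Safety.** For an approximate certificate, (7) holds with $(g,g')=(g_\rho-\Delta,g_\rho+\Delta)$.

By (R1), the truncation of $z_\alpha$ can act only at the last position of a segment. Thus $s_\alpha(c_{k-1},i]\ge0$ for $c_{k-1}\le i<c_k$, and (7) gives $(\mathrm I_{\Gamma-5\Delta})$.

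Just before cut $c_k$ is passed, $z_\beta$ is the maximum of $s_\beta(i,c_k]$ over $c_{k-1}\le i\le c_k$. So (R2) and (7) give $(\mathrm{II}_{\Gamma-8\Delta})$.

Finally, let $0\le k<m$ and $c_{k-1}\le i\le c_k\le j\le c_{k+1}$, with $i<j$. By Lemma 1, there are $h,h'\ge0$ with $h+h'=\Gamma-5\Delta$ and

$$F_{\Gamma-5\Delta}(i,j]=F_h(i,c_k]+F_{h'}(c_k,j].$$

Let $g$ be the multiple of $\Delta$ in $[h+\Delta,h+2\Delta)$, and let $g'=\Gamma-2\Delta-g>h'+\Delta$. Both belong to $Q$. The two intervals in (8) have empty contexts, so (7) shows that $F_{\Gamma-5\Delta}(i,j]$ is at most (8). In turn, (8) is at most the value after position $j$ of $\mathrm{in}_{g'}$ if $j>c_k$, and of $\mathrm{out}_g$ if $j=c_k$. Rule (R3) now gives $(\mathrm{III}_{\Gamma-5\Delta})$, and Lemma 2 completes the proof. $\square$

## 4 Estimating the loads

It remains to check the thresholds, which requires the loads of their contexts up to an error of order $\Delta$. Rounding after each arc would lose too much. However, exact thresholds are monotone within a segment, so a segment consists of at most $|R|L+1\le2qL$ *blocks* on which all thresholds are constant. We estimate loads one block at a time.

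### 4.1 Signatures of blocks

Set

$$P=4qL,\qquad \mu=1+\frac1{24q},\qquad \eta=\frac{\Delta}{12P}.$$

A *signature* is a nonincreasing vector $\sigma\in\mathbb R^L$ whose entries are $0$ or numbers $\eta\mu^k\le\Gamma$ with integer $k\ge-1$. There are $K=O(q\log(qL))$ possible entries, hence at most $(L+1)^K$ signatures. We say that $\sigma$ *describes* a walk, or a set of positions, $S$ if

$$\sigma_\ell\le\min(\Gamma,u_\ell(S))\le\mu^3\sigma_\ell+2\eta,\qquad \ell=1,\dots,L. \tag{9}$$

For $\tau\in\{0,\dots,L\}^R$, let $H_\tau$ be the digraph with nodes $(v,z)\in N\times\{-1,\dots,B-1\}^R$ and the following arcs. An arc $(v,v')$ of $G$ yields an arc from $(v,z)$ to $(v',z')$ whenever crossing it with thresholds $\tau$ turns $z$ into $z'$, with $z_\alpha\ge0$ and $z'_\rho\le w_{v'}$ for all $\rho$. Costs and loads are inherited from $G$.

The next lemma combines repeated squaring with rounding, as in approximate shortest path algorithms [14]. It tracks at most $2K$ layers at a time.

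**Lemma 4.** *For each $\tau$, one can compute a catalogue of pairs $(\pi,\sigma)$, where $\pi$ is a walk of $H_\tau$ described by $\sigma$, with at most one pair for each choice of end nodes and signature, such that the following holds. For every walk $\pi^*$ of $H_\tau$ with at most $n$ arcs, there is a pair $(\pi,\sigma)$ in which $\pi$ has the same ends as $\pi^*$, $\kappa(\pi)\le\kappa(\pi^*)$, and $\sigma$ also describes $\pi^*$.*

*Proof.* Let $D=\lceil\log_2n\rceil$ and $\nu=1+1/(48q(D+1))$, so that $\nu^{D+1}\le\mu$. Let $\langle\cdot\rangle$ round each positive coordinate down to an integer power of $\nu$ and leave zeros unchanged.

For every set $J$ of at most $2K$ layers, build tables $0,\dots,D$. A key consists of two end nodes and a vector $\lambda\in\mathbb R^J$, and a table keeps one cheapest candidate for each key. The candidates of table $0$ are the walks with at most one arc, with $\lambda=\langle(u_\ell)_{\ell\in J}\rangle$. The candidates of table $i+1$ are the concatenations of two walks of table $i$. If these have vectors $\lambda'$ and $\lambda''$, their concatenation gets $\lambda=\langle\lambda'+\lambda''\rangle$.

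By induction, a walk $\pi$ stored in table $i$ with vector $\lambda$ satisfies

$$\lambda_\ell\le u_\ell(\pi)\le\nu^{i+1}\lambda_\ell,\qquad \ell\in J. \tag{10}$$

Moreover, for every walk $\pi^*$ with at most $2^i$ arcs, table $i$ contains a walk with the same ends and no greater cost whose vector satisfies (10) for $\pi^*$ as well. To see this, split $\pi^*$ into two halves and concatenate the entries that induction provides for them.

For each pair of ends and each $\sigma$, the catalogue keeps a cheapest walk described by $\sigma$ among those in the final tables, over all $J$.

Now let $\pi^*$ have at most $n$ arcs. Round $\min(\Gamma,u_\ell(\pi^*))$ down to a number $\varphi_\ell\in\{0,\eta,\eta\mu,\eta\mu^2,\dots\}$, so that

$$\varphi_\ell\le\min(\Gamma,u_\ell(\pi^*))\le\mu\varphi_\ell+\eta .$$

Let $J$ consist of the first and last layer of each maximal interval on which $\varphi$ is constant. Then $|J|\le2K$. The final table for $J$ contains a walk $\pi$, with the same ends and no greater cost, whose loads on $J$ are within a factor $\mu$ of those of $\pi^*$. Therefore

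$$\varphi_\ell/\mu\le\min(\Gamma,u_\ell(\pi))\le\mu^2\varphi_\ell+\mu\eta$$

for $\ell\in J$. Since loads are monotone in $\ell$, this holds for all layers. The signature $\sigma=\varphi/\mu$ thus describes both walks, and its catalogue entry has the required properties. $\square$

### 4.2 Adding signatures

A context extends over at most two segments, so we need to add at most $P$ signatures. We round their sum in batches, in the spirit of buffered quantile summaries [11].

A *sketch* $X$ consists of a counter in $\{0,\dots,P\}$, a buffer of fewer than $q^2$ signatures, and a nonincreasing vector whose $L$ entries are multiples of $\Gamma/(24L)$ in $[0,\Gamma]$. Its *estimate* $[X]\in\mathbb R^L$ is the sum of the vector and the buffered signatures, capped at $\Gamma$ in each coordinate. The empty sketch $\emptyset$ has counter $0$, an empty buffer and vector $0$.

When the counter is below $P$, the sketch $X\oplus\sigma$ is obtained by incrementing the counter and appending $\sigma$ to the buffer. If the buffer then holds $q^2$ signatures, the vector is replaced by the estimate, rounded down to multiples of $\Gamma/(24L)$, and the buffer is emptied.

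**Lemma 5.** *Let $\sigma^1,\dots,\sigma^k$, with $k\le P$, describe disjoint sets whose union is $T$. Then $X=\emptyset\oplus\sigma^1\oplus\dots\oplus\sigma^k$ satisfies*

$$[X]_\ell\le\min(\Gamma,u_\ell(T))\le[X]_\ell+\Delta/2,\qquad \ell=1,\dots,L.$$

*Proof.* Let $E_\ell=\min(\Gamma,\sum_i\sigma^i_\ell)$. Summing (9), and using $\mu^3-1\le1/(6q)$, gives

$$E_\ell\le\min(\Gamma,u_\ell(T))\le E_\ell+(\mu^3-1)\Gamma+2P\eta\le E_\ell+\Delta/3 .$$

The buffer is emptied at most $P/q^2=4L/q$ times, and each rounding loses at most $\Gamma/(24L)$. Hence $E_\ell-\Delta/6\le[X]_\ell\le E_\ell$. $\square$

## 5 Approximation scheme

### 5.1 Labels extended by blocks

A *label* is a tuple $(v,z,X,Y,Z)$, where $v\in N$, $z\in\{-1,\dots,B-1\}^R$, and $X,Y,Z$ are sketches. Sketch $X$ represents the part of the current segment already traversed. Sketch $Y$ represents the rest of that segment, and $Z$ represents this rest together with the next segment. Thus $Y$ and $Z$ are guesses, which later extensions verify.

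The *label graph* has two kinds of arcs.

**Block arcs.** Let $(\pi,\sigma)$ be a catalogue entry of some $H_\tau$, leading from $(v,z)$ to $(v',z')$. It gives an arc of cost $\kappa(\pi)$

$$(v,z,\ X,\ Y\oplus\sigma,\ Z\oplus\sigma)\longrightarrow(v',z',\ X\oplus\sigma,\ Y,\ Z)$$

whenever these sketches are defined and every $\rho\in R$ satisfies

$$[V_\rho]_\ell\ge g_\rho-\Delta/2\ \text{ for }\ell\le\tau_\rho,\qquad [V_\rho\oplus\sigma]_\ell\le g_\rho+1\ \text{ for }\ell>\tau_\rho. \tag{11}$$

Here $V_\rho=X$ for the in-resources, $V_\rho=Y$ for $\alpha$ and the out-resources, and $V_\beta=Z$.

**Cut arcs.** Suppose that $z_\beta=0$ and that passing a cut turns $z$ into $z'$. For all $v$, $X$, $Z$ and $Z'$, there is an arc of cost $0$

$$(v,z,X,\emptyset,Z)\longrightarrow(v,z',\emptyset,Z,Z').$$

The labels $(o,0,\emptyset,Y,Z)$ are *initial*, and the labels $(d,z,X,\emptyset,\emptyset)$ are *final*. The algorithm finds a cheapest path from an initial label to a final label. It concatenates the blocks of this path, projects them to $G$, and deletes closed subwalks.

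**Theorem 1.** *Given an instance of $\mathcal U^\Gamma$-$TWSP$ and $\varepsilon\in(0,1)$, the algorithm either reports correctly that no $\Gamma$-feasible path exists, or returns a $\lceil(1-\varepsilon)\Gamma\rceil$-feasible path that costs no more than any $\Gamma$-feasible path. It performs*

$$2^{O(\varepsilon^{-4})}\,B^{O(1/\varepsilon)}\,(n^4+|A|)$$

*arithmetic operations. If $G$ is acyclic, the costs may have arbitrary signs.*

*Proof.* The label graph has no negative cycle. This is clear for nonnegative costs. If $G$ is acyclic, a cycle of labels can contain only cut arcs and empty blocks.

**Feasibility.** A path from an initial to a final label defines a walk from $o$ to $d$, a cutting and thresholds. Rules (R1) and (R3) hold by the definition of $H_\tau$, and (R2) by that of the cut arcs. We therefore have a certificate, and we show that it is approximate.

Take a nonempty block $\pi$ and a resource $\rho$, and let $T=T_\rho(\pi)$, as in the proof of Lemma 3. The sketch $V_\rho$ is obtained from $\emptyset$ by adding the signatures of the blocks that form $T$. For $X$, this follows by reading forwards from the start of the segment. For $Y$, it follows by reading backwards from the end of the segment. For $Z$, note that at the end of a segment it equals the sketch $Y$ at the start of the next one, or $\emptyset$ if there is none.

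The context of each position of $\pi$ lies between $T$ and $T\cup\pi$. Lemma 5 and (11) give $u_\ell(T)\ge g_\rho-\Delta/2$ for $\ell\le\tau_\rho$. For $\ell>\tau_\rho$, they give

$$\min(\Gamma,u_\ell(T\cup\pi))\le g_\rho+1+\Delta/2\le g_\rho+\Delta-1<\Gamma .$$

Thus $\tau_\rho$ is $(g_\rho-\Delta,g_\rho+\Delta)$-valid for all these contexts. By Lemma 3 the walk is $(\Gamma-8\Delta)$-safe. It is therefore feasible for the integer budget $\lfloor\Gamma-8\Delta\rfloor\ge\Gamma-9\Delta\ge(1-\varepsilon)\Gamma$, and so is the returned path.

**Cost.** Let $p^*$ be a $\Gamma$-feasible path, with the exact certificate given by Lemma 3. Split each segment into at most $2qL$ blocks with constant thresholds. Together with its resource values, each block $\pi^*$ is a walk with at most $n$ arcs in the corresponding $H_\tau$. Choose for it a pair $(\pi,\sigma)$ from Lemma 4.

Define the sketches at the ends of the blocks by adding these signatures in the orders just described. No sketch receives more than $P$ signatures. Since the signatures describe the *original* blocks, Lemma 5 applies to the contexts in $p^*$.

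The set $T=T_\rho(\pi^*)$ is the context of one end position of $\pi^*$. Hence $u_\ell(T)\ge g_\rho$ for $\ell\le\tau_\rho$. The set $T\cup\pi^*$ consists of the other end position and its context. Hence $u_\ell(T\cup\pi^*)<g_\rho+1$ for $\ell>\tau_\rho$. Lemma 5 now gives (11).

Each replacement $\pi$ starts and ends with the same resource vectors as $\pi^*$, so the required cut arcs exist too. We obtain a path from an initial to a final label of cost at most $\kappa(p^*)$. In particular, if no such path of labels exists, then no path of $G$ is $\Gamma$-feasible.

The operations are counted in Appendix A. $\square$

**Remark 2.** *Unless $\mathcal P=\mathcal{NP}$, the running time cannot be polynomial in the size of $G$, $B$ and $1/\varepsilon$ together. Indeed, $\varepsilon=1/(\Gamma+1)$ gives the exact problem, which is strongly $\mathcal{NP}$-hard by [12, Theorem 4]. Nor can $B$ be replaced by $\log B$, since $\hat r=0$ gives the deterministic problem, which is $\mathcal{NP}$-hard.*

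### 5.2 Variable budgets and other consequences

In $\mathcal U^\gamma$-$TWSP$ [12], a path $p$ must be $\gamma(|p|)$-feasible, where $\gamma$ is a given nondecreasing function with values in $\mathbb Z_+$.

**Corollary 1.** *For fixed $\varepsilon$ and a feasible instance of $\mathcal U^\gamma$-$TWSP$, one can find in pseudo-polynomial time a path $p$ that is $\lceil(1-\varepsilon)\gamma(|p|)\rceil$-feasible and costs no more than the optimum.*

*Proof.* For each $k<n$, apply Theorem 1 with $\Gamma=\gamma(k)$ to the layered graph that represents the walks from $o$ to $d$ with $k$ arcs. Project the result to $G$ and delete closed subwalks. The resulting path has $\gamma(|p|)\le\gamma(k)$. Return the cheapest path found. $\square$

One can also fix the cost and maximize the protection.

**Corollary 2.** *Suppose that some $0$-feasible path respects a given cost limit, and let $\Gamma^*<n$ be the largest budget for which some $\Gamma^*$-feasible path does. For fixed $\varepsilon$, a $\lceil(1-\varepsilon)\Gamma^*\rceil$-feasible path within the cost limit can be found in pseudo-polynomial time.*

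*Proof.* Run the algorithm for $\Gamma=0,\dots,n-1$, and keep the output of the last run that respects the limit. This run has $\Gamma\ge\Gamma^*$. $\square$

**Remark 3.** *The acyclic case covers the scheduling problem of [9], even with job weights. Order the jobs by due date, and let each arc entering a job carry its processing time and the negative of its weight. For fixed $\varepsilon$ and any number of due dates, Theorem 1 finds in pseudo-polynomial time a set of jobs that weighs at least the robust optimum and is on time under any $\lceil(1-\varepsilon)\Gamma\rceil$ deviations.*

## 6 Complexity with two windows per node

Suppose now that a node may have two disjoint windows. A vehicle that arrives between them waits for the second, and one that arrives after the last is late. Service times remain nondecreasing functions of arrival times, so the exact labels of [12] still apply. Nevertheless, Theorem 1 has no counterpart in this setting.

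Like [12], we reduce from the independent set problem, but with a different construction that preserves approximation.

MAXIMUM INDEPENDENT SET

**Input:** An undirected graph with vertex set $\{1,\dots,m\}$ and edge set $E\ne\emptyset$.

**Task:** Find a largest set of pairwise nonadjacent vertices.

Zuckerman [13] proved that, for every fixed $c>0$, approximating this problem within a factor $m^{1-c}$ is $\mathcal{NP}$-hard.

**Theorem 2.** *Fix $c\in(0,1)$ and allow two windows per node. Unless $\mathcal P=\mathcal{NP}$, no pseudo-polynomial algorithm finds a $\lceil\Gamma^c\rceil$-feasible path whenever a $\Gamma$-feasible path exists. The same holds with $\lceil c\Gamma\rceil$ in place of $\lceil\Gamma^c\rceil$. Both statements hold for acyclic graphs with $\kappa=0$, $\overline r=0$ and $\hat r=1$.*

*Proof.* The digraph is a chain of $m^2$ *rounds* starting at $o$, followed by one arc into $d$. A round is a chain of gadgets, one for each edge. The gadget of $\{v,v'\}$ consists of two parallel paths of two arcs, whose middle nodes have *types* $v$ and $v'$.

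A node of type $v$ has the windows $[0,v-2]$ and $[v,m]$, the first being absent if $v=1$. Node $d$ has window $[0,m-1]$, and all other nodes have window $[0,m]$. Time starts at $0$ and advances in unit steps. The step from $v-1$ to $v$ is caused either by a delay or by waiting at a node of type $v$.

**From independent sets to paths.** If $I$ is a nonempty independent set, some path avoids all types in $I$. On this path, reaching time $m$ takes at least $|I|$ delays. The path is therefore $(|I|-1)$-feasible.

**From paths to independent sets.** Given a path, let $I_k$ be the set of types that it does not visit in round $k$. Each $I_k$ is independent. We claim that if the path is $g$-feasible with $g\le m$, then $|I_k|>g$ for some $k$.

Suppose instead that all $|I_k|\le g$. For $s=0,\dots,m^2-m$, put $M_s=\{v: v\in I_{s+v}\}$. Then

$$\sum_s|M_s|\le\sum_k|I_k|\le m^2g<(m^2-m+1)(g+1),$$

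so some $M_s$ has at most $g$ elements. For each $v\in M_s$, delay the first arc that the path uses in round $s+v$. For $v\notin M_s$, round $s+v$ visits a node of type $v$. By induction on $v$, the time at the end of round $s+v$ is at least $v$, unless a window has already been missed. Hence the path misses a window, at $d$ or earlier. This proves the claim.

**Conclusion.** Let $k^*$ be the independence number. Run the supposed algorithm for $\Gamma=0,\dots,m-1$, and keep the largest set $I_k$ obtained from any returned path. This takes polynomial time, since all numbers are at most $m$. The run with $\Gamma=k^*-1$ gives an independent set of size at least $(k^*-1)^c+1\ge(k^*)^c$, which is within a factor $m^{1-c}$ of the optimum. With $\lceil c\Gamma\rceil$, it gives size at least $ck^*$. By [13], either outcome implies $\mathcal P=\mathcal{NP}$. $\square$

## 7 Concluding remarks

With one window per node, the strong $\mathcal{NP}$-hardness of $\mathcal U^\Gamma$-$TWSP$ depends on retaining essentially the whole budget. Giving up any fixed fraction of it restores pseudo-polynomial solvability, at no extra cost and with no violation of a window. With two windows per node, not even a fixed power of the budget can be retained unless $\mathcal P=\mathcal{NP}$. The difference comes from the diminishing marginal delays of Lemma 1, which reduce all the constraints of a path to those around its cuts.

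Theorem 1 is a complexity result. Its constants are large, and we have not implemented the algorithm. Two questions remain open. One is whether pseudo-polynomially many labels suffice when labels are extended one arc at a time. The other is whether the dependence on $B$ can be made polylogarithmic when the cost may also be approximated.

## References

[1] A. Aggarwal, M. M. Klawe, S. Moran, P. Shor, and R. Wilber. Geometric applications of a matrix-searching algorithm. *Algorithmica*, 2:195–208, 1987.

[2] A. Agra, M. Christiansen, R. Figueiredo, L. M. Hvattum, M. Poss, and C. Requejo. The robust vehicle routing problem with time windows. *Computers & Operations Research*, 40(3):856–866, 2013.

[3] E. Álvarez-Miranda, I. Ljubić, and P. Toth. A note on the Bertsimas & Sim algorithm for robust combinatorial optimization problems. *4OR*, 11(4):349–360, 2013.

[4] D. Bertsimas and M. Sim. Robust discrete optimization and network flows. *Mathematical Programming*, 98:49–71, 2003.

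[5] D. Bertsimas and M. Sim. The price of robustness. *Operations Research*, 52:35–53, 2004.

[6] M. Bougeret, K. Jansen, M. Poss, and L. Rohwedder. Approximation results for makespan minimization with budgeted uncertainty. arXiv:1905.08592, 2019.

[7] E. Füchsle, H. Molter, R. Niedermeier, and M. Renken. Delay-robust routes in temporal graphs. In *STACS*, 2022. arXiv:2201.05390.

[8] K.-S. Goetzmann, S. Stiller, and C. Telha. Optimization over integers with robustness in cost and few constraints. In *WAOA*, pages 89–101, 2011.

[9] N. Goldberg and D. Shabtay. A parameterized complexity view on robust scheduling with budgeted uncertainty. arXiv:2602.02748, 2026.

[10] P. Munari, A. Moreno, J. De La Vega, D. Alem, J. Gondzio, and R. Morabito. The robust vehicle routing problem with time windows: compact formulation and branch-price-and-cut method. *Transportation Science*, 53(4):1043–1066, 2019.

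[11] J. I. Munro and M. S. Paterson. Selection and sorting with limited storage. *Theoretical Computer Science*, 12:315–323, 1980.

[12] A. A. Pessoa, L. Di Puglia Pugliese, F. Guerriero, and M. Poss. Robust constrained shortest path problems under budgeted uncertainty. *Networks*, 66(2):98–111, 2015.

[13] D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 3:103–128, 2007.

[14] U. Zwick. All pairs shortest paths using bridging sets and rectangular matrix multiplication. *Journal of the ACM*, 49(3):289–317, 2002.

## A Running time

Call a quantity *small* if it is at most $2^{O(q^4)}B^{O(q)}$. A product of a bounded number of small quantities is small.

Put $\xi=\log_2(qL)$ and $\chi=\log_2\log_2(4B)$, so that $\xi=O(\log q+\chi)$ and $K=O(q\xi)$. Distinguishing $\chi^2\le q$ from $\chi^2>q$ gives

$$q^3\chi^2\le q^4+\chi^8=O(q^4+\log B).$$

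Hence $2^{O(q^3\xi^2)}$ is small. This quantity bounds the numbers of threshold vectors, signatures, sets $J$ and buffers. There are at most $(B+1)^{2q}$ resource vectors. The vector of a sketch has at most $\binom{25L}{L}\le2^{25L}=(2B)^{O(q)}$ possible values. The number of labels at each node of $G$ is therefore small.

Now consider the tables of Lemma 4. A positive load is at least $1/(2B)$, and a stored walk has fewer than $2n$ arcs. By (10), a nonzero coordinate of $\lambda$ is thus a power of $\nu$ in $[1/(4B),2n]$. This leaves $O(qL(1+\ln n)^2)$ values per coordinate. The number of pairs $(\lambda',\lambda'')$, multiplied by the number $D+1$ of tables, is consequently at most

$$(O(qL))^{4K}(1+\ln n)^{8K+1}.$$

Since $(1+\ln n)^k\le k!\,\exp(1+\ln n)\le 3n\,k!$ and $(8K+1)!=2^{O(q\xi^2)}$, this is $n$ times a small quantity.

A concatenation also involves three nodes of $G$ and three resource vectors. We store each walk as two pointers, its cost and its exact load vector. All catalogues are then built with a small multiple of $n^4+|A|$ operations.

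Up to small factors, the label graph has $n$ nodes and $n^2$ arcs. The Bellman–Ford algorithm and the expansion of the resulting walk take a small multiple of $n^3$ operations. All numbers involved are rationals whose length is polynomial in $q$ and the input length. As $q=O(1/\varepsilon)$, this proves the bound in Theorem 1.
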